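# Distributed Projection-Based Algorithms for Non-Convex Source Localization with Global Optimality and Generic Linear Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study source localization as the intersection of sensing rings, without replacing the rings by convex sets. The rings lie in a known square, and the sensors communicate by doubly stochastic averaging over a uniformly jointly strongly connected digraph. We propose a deterministic algorithm with one projection per sensor and round, and a fixed number of stored and transmitted scalars. If its constant step-size is below a threshold set by the network, all estimates converge to the same global minimizer of the sum of squared distances to the rings. This extends to arbitrary closed subsets of a cube in $\mathbb R^m$, $m\ge2$. One parameter setting gives value error $O(k^{-2/m})$, which is optimal for deterministic projection methods on that class. Another gives linear convergence when the minimizers are nondegenerate. Adding a scalar iteration for the consistent case yields linear convergence for almost every measurement, provided the sensor positions are distinct. A restarted version needs no network information and solves both convex problems of Zhang, Lou, Hong and Xie without their trajectory condition.**

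***Index Terms*—Source localization, distributed algorithms, intersection computation, global optimization, linear convergence.**

## I. Introduction

A noisy range or energy measurement confines a source to a ring around the sensor. Locating the source therefore means intersecting non-convex sets, each known to one node only. Among centralized methods, the squared-range criterion can be minimized exactly [2], while the algorithm in [3] converges to a critical point of the range criterion. Gradient descent succeeds without noise when the source lies in certain regions [4]. Convex outer bounds for the intersection were recently developed in [5].

Zhang, Lou, Hong and Xie [1] posed the ring problem over switching networks and replaced it by two convex problems, one for the inconsistent case and one for the consistent case. Their Theorems 4.1 and 4.4 show that a distributed alternating projection algorithm (DAPA) solves these problems with square-summable step-sizes. The second theorem also needs a condition on the trajectory, called the alternative property. No rate is given, and the limit may lie outside every ring even when the rings intersect.

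Other distributed results relax the step-size or constraint assumptions but retain convexity [6], [7], or drop convexity and reach stationary points [8]. The closest results on global optimality are [9] and [10]. Distributed annealing [9] converges in probability to the set of global minimizers, for $C^2$ costs over independent undirected random graphs. The method in [10] treats univariate costs by exchanging polynomial approximations whose size grows with the accuracy.

Here we solve the non-convex problem itself, under the network assumptions of [1] and with the sets contained in a known cube. The contributions are as follows.

1. With a sufficiently small constant step-size, all estimates converge to one global minimizer, for arbitrary closed sets and, more generally, semiconcave costs. Suitable parameters give the optimal worst-case order $k^{-2/m}$, or a linear rate if the minimizers are nondegenerate (Theorem 4.1 and Proposition 5.1).
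2. If the open rings intersect, a parameter-free iteration converges to a point inside all of them after finitely many corrections. For distinct sensors and independent, continuously distributed radii, the combined method almost surely converges linearly in both cases (Theorem 4.3 and Corollary 4.4).
3. A restarted version uses no network information and admits non-convex local constraints. Its estimates approach the solution set, and converge to a common solution for semialgebraic data. This covers both problems of [1], without the alternative property or an interior point (Theorem 4.5).

Several ingredients are classical. Search along a space-filling curve follows [11], [12]. Exclusion steps based on the best recorded value go back to [13], and quadratic bounds were used in [14]. Integral complexity bounds appear in [15], [16], and fast centralized rates with a growing search tree in [17]. Average tracking comes from [18], [8]. The new technical step is Lemma 3.3. It shows that tracking quadratic majorants keeps the network error proportional to the current optimality gap plus a tolerance, even though projections are discontinuous. One averaging step per probe then suffices at every accuracy.

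Section II formulates the problem, and Section III presents the algorithm. Section IV states the main results. Section V gives examples and a lower bound, and Section VI concludes.

## II. Problem Formulation

In this section, we describe the network, the sensing rings and the optimization problem.

### A. Topology of Sensor Network

The sensors are the nodes $\mathcal V=\{1,\dots,n\}$ of digraphs $(\mathcal V,\mathcal E(k))$. The weight $a_{ij}(k)\ge0$ is positive exactly when $(j,i)\in\mathcal E(k)$. We keep the two assumptions of [1].

*Assumption 1:* Each $A(k)=[a_{ij}(k)]$ is doubly stochastic with positive diagonal, and its positive entries are at least $\eta>0$.

*Assumption 2:* For some $T$, the union of any $T$ consecutive graphs is strongly connected.

For $k\ge s$, put $E(k,s)=A(k-1)\cdots A(s)-\frac1n\mathbf 1\mathbf 1^T$, where an empty product is the identity.

*Lemma 2.1 ([19]):* Under Assumptions 1 and 2, there are $\lambda>0$ and $\gamma\in(0,1)$, depending only on $n,\eta,T$, such that $\sum_j|E_{ij}(k,s)|\le\lambda\gamma^{k-s}$.

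### B. Sensing Area

Sensor $i$, located at $s_i$, converts its measurement into radii $0<r_i^-<r_i^+$ and the ring

$$R_i=\{x\in\mathbb R^2:r_i^-<\|x-s_i\|<r_i^+\}.$$

Let $Y_i$ and $X_i$ be its closed inner and outer disks. The problem is *consistent* if $R_0=\bigcap_iR_i$ is nonempty, and *inconsistent* otherwise. After a common rescaling, we assume that all outer disks lie in $[0,1]^2$. We write $|x|_K$ for the distance from $x$ to a set $K$.

### C. Formulation

The convex problems solved in [1], with weights $0<b_i\le b_0$, are

$$\min_x\sum_i\big(|x|_{X_i}^2+b_i|x|_{Y_i}^2\big)\qquad\text{and}\qquad\min_{x\in\bigcap_iX_i}\sum_ib_i|x|_{Y_i}^2.\tag{1}$$

We consider instead

$$\min_x F(x)=\frac1n\sum_{i=1}^nf_i(x)\tag{2}$$

with $f_i(x)=|x|_{R_i}^2$. Its minimizers are the common points of the closed rings whenever such points exist. Our analysis covers the following larger class, where $m\ge2$ and $S=[0,1]^m$.

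*Assumption 3:* Each $f_i:\mathbb R^m\to[0,\infty)$ is such that $f_i-\|\cdot\|^2$ is concave. The minimum $F^*$ of $F$ over $\mathbb R^m$ is attained in $S$.

Let $Z^*$ be the set of minimizers in $S$, and let $B\ge1$ bound all $f_i$ on $S$. By concavity, at each point $z$ there is a function

$$q(y)=\|y-p\|^2+w,\qquad q\ge f_i,\quad q(z)=f_i(z),$$

and necessarily $w\ge0$. We call $q$ a *majorant of $f_i$ at $z$*. A sensor accesses its cost only by computing majorants.

Assumption 3 holds with $B=m$ for $f_i=|\cdot|_{K_i}^2$ and any nonempty closed sets $K_i\subseteq S$, because projecting onto $S$ increases none of the distances. In this case $w=0$ and $p$ is any nearest point of $K_i$ to $z$, so a majorant costs one projection. When the $K_i$ are circles, (2) is the range least-squares problem of [2], [3].

*Definition 2.2:* Problem (2) is *nondegenerate* if $Z^*$ is finite and, near each of its points, every $f_i$ has a Lipschitz gradient and $F$ is strongly convex.

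## III. Distributed Algorithm and Preliminaries

In this section, we present the algorithm and the estimates used in its analysis.

### A. Algorithm

The Hilbert curve $\Gamma_0$ maps $[0,1]$ onto $S$, preserves Lebesgue measure, and satisfies $\|\Gamma_0(t)-\Gamma_0(t')\|\le2\sqrt{m+3}\,|t-t'|^{1/m}$ [11, Ch. 8]. Put $\Gamma(t)=\Gamma_0(2|t|_{\mathbb Z})$. This curve has period one and $\Gamma([0,\frac12])=S$. With $H=2^{1+1/m}\sqrt{m+3}$, for continuous $g$ and integer $\ell$,

$$\|\Gamma(t)-\Gamma(t')\|\le H|t-t'|^{1/m},\qquad\int_\ell^{\ell+1}g(\Gamma(t))\,dt=\int_Sg(x)\,dx.\tag{3}$$

Fix a step-size $\alpha>0$, and let the *tolerance* $\varepsilon$ be one of

$$\varepsilon_1(t)=\alpha^{-1}2^{-t},\qquad\varepsilon_2(t)=\alpha^{-1}2^{1-2^t}.$$

On $[0,\infty)$, both start at $1/\alpha$, decrease to zero, and are $(1/\alpha)$-Lipschitz.

Sensor $i$ holds a phase $\theta_i(k)$ and a quadratic function $Q_{i,k}$. It probes the point $z_i(k)=\Gamma(\theta_i(k))$ and computes a majorant $q_{i,k}$ of $f_i$ there. Starting from $\theta_i(0)=0$ and $Q_{i,0}=q_{i,0}$, it updates

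$$\begin{cases}
u_i(k)=Q_{i,k}(z_i(k))+\varepsilon(\theta_i(k)),\qquad\mu_i(k)=\min_{s\le k}u_i(s),\\[2pt]
d_i(k)=\alpha^m\big[u_i(k)-\mu_i(k)+\|\nabla Q_{i,k}(z_i(k))\|^2+\varepsilon(\theta_i(k))\big]^{m/2},\\[2pt]
\theta_i(k+1)=\sum_ja_{ij}(k)\theta_j(k)+d_i(k),\\[2pt]
Q_{i,k+1}=\sum_ja_{ij}(k)Q_{j,k}+q_{i,k+1}-q_{i,k}.
\end{cases}\tag{4}$$

Given tie-breaking weights $\omega_0,\omega_1,\ldots\ge0$, the *score* of round $s$ is

$$U_i(s)=u_i(s)+\omega_\ell\tau,\qquad\text{where }\theta_i(s)=\ell+\tau,\ \ \ell\in\mathbb Z,\ \ 0\le\tau<1.$$

The estimate $x_i(k)$ is a probe $z_i(s)$, $s\le k$, of least score.

*Remark 3.1:* Each $Q_{i,k}$ equals $\|\cdot\|^2$ plus an affine function. A message thus has $m+2$ scalars, and a sensor stores $O(m)$ scalars. As in DAPA, only weighted averages of the messages are used. The probes move quickly where the cost is high and slow down near good points.

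### B. Preliminary Results

Assumptions 1–3 are in force in this subsection. The first lemma replaces the nonexpansiveness of convex projections.

*Lemma 3.2:* The functions $\sqrt{F-F^*}$ and $\sqrt{f_j}$ are 1-Lipschitz. If $q$ is a majorant of $f_j$ at $x$ and $r=\|x-y\|$, then

$$0\le q(y)-f_j(y)\le4nr\big(\sqrt{F(y)-F^*}+r\big).$$

*Proof:* Choose majorants of the other costs at $x$, and let $\bar q=\|\cdot-\bar p\|^2+\bar w$ be the average of all $n$. Since $\bar q\ge F$, we have $\bar w\ge F^*$. Thus $\sqrt{\bar q-F^*}$ is 1-Lipschitz, dominates $\sqrt{F-F^*}$, and equals it at $x$. As $x$ is arbitrary, $\sqrt{F-F^*}$ is 1-Lipschitz. The same argument applies to $\sqrt{f_j}$.

Consequently $\sqrt{\bar q(y)-F^*}\le\sqrt{F(y)-F^*}+2r$. Square this inequality and use $q-f_j\le n(\bar q-F)$. ■

Define

$$t_k=\frac1n\sum_i\theta_i(k),\quad\sigma(t)=F(\Gamma(t))-F^*+\varepsilon(t),\quad\psi(t)=(\alpha^2\sigma(t))^{m/2}.$$

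Write $\sigma_k=\sigma(t_k)$, $\psi_k=\psi(t_k)$ and $\kappa=\gamma^{-1/m}$. Let $J_k$ be the smallest interval containing all $\theta_j(k)$ and $\theta_j(k+1)$. It contains $t_k$ and $t_{k+1}$.

*Lemma 3.3:* There are $\alpha_0\in(0,1/B]$ and $C$, depending only on $m,n,\eta,T,B$, such that for $0<\alpha\le\alpha_0$, either tolerance, and all $k$:

(i) each $d_i(k)$ and the length of $J_k$ are at most $C\psi_k$, and $C\psi_k\le2C\alpha<\frac12$;

(ii) the numbers $\sigma(t)$ for $t\in J_k$, and $u_j(k)-F^*$ and $u_j(k+1)-F^*$ for $j\in\mathcal V$, are positive, and any two differ by a factor of at most 2;

(iii) $\sigma_s\le\kappa^{k-s}\sigma_k$ for $s\le k$.

*Proof:* See Appendix A. ■

The next lemma shows that no good point is skipped.

*Lemma 3.4:* Let $0<\alpha\le\alpha_0$. Then every phase tends to infinity. If $t\ge0$ and $s$ is the first round with $\theta_i(s)\ge t$, then

$$u_i(s)-F^*\le2\sigma(t),\qquad\theta_i(s)-t\le2^{m/2}C\psi(t),\qquad\theta_i(s)-t<\tfrac12.$$

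*Proof:* We have $t_{k+1}-t_k\ge\alpha^m\varepsilon(t_k+1)^{m/2}$. Hence $t_k\to\infty$, and the phases follow by Lemma 3.3(i). If $s\ge1$, then $t\in J_{s-1}$. If $s=0$, then $t=0\in J_0$. In both cases Lemma 3.3(i) and (ii) give the bounds. ■

## IV. Intersection Computation for Localization

We first treat problem (2) in general, then the consistent case, and finally constraints and unknown networks. Let $t^*\in[0,\frac12]$ be the least $t\ge0$ with $\Gamma(t)\in Z^*$. Put $x^*=\Gamma(t^*)$ and

$$I(\xi)=\int_S\big(F(x)-F^*+\xi\big)^{-m/2}\,dx.$$

*Theorem 4.1:* Let Assumptions 1–3 hold and $0<\alpha\le\alpha_0$. Then algorithm (4) has the following properties for every sensor $i$.

(i) For either tolerance, if $\omega_\ell\to0$ and $\omega_\ell/\varepsilon(\ell)\to\infty$, then $x_i(k)\to x^*$.

(ii) For $\varepsilon=\varepsilon_1$, any weights, and every integer $L\ge0$,

$$F(x_i(k))-F^*\le4\varepsilon(L)+2\omega_L\quad\text{for all }k\ge K_L:=\Big(\frac4\alpha\Big)^m\sum_{\ell=1}^{L+1}I(\varepsilon(\ell)).$$

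In particular, if $\omega_\ell\equiv0$, then $F(x_i(k))-F^*\le256\,\alpha^{-2}(2/k)^{2/m}$ for all $k\ge1$.

(iii) For $\varepsilon=\varepsilon_2$ and $\omega_\ell=\ell\varepsilon(\ell)$, if (2) is nondegenerate, then $\|x_i(k)-x^*\|=O(\vartheta^k)$ for some $\vartheta\in(0,1)$.

*Proof:* See Appendix B. ■

*Remark 4.2:* The threshold $\alpha_0$ does not depend on the geometry or conditioning of the sets, although $\vartheta$ does. The choice $\omega_\ell=\ell\varepsilon(\ell)$ satisfies (i) and costs a factor $O(\log k)$ in the worst-case bound of (ii). With this choice, one may run both tolerances side by side and report the probe of smaller score. Since Appendix B bounds the scores, the resulting algorithm has the guarantees of both runs.

For consistent rings, the limit in Theorem 4.1 may lie on the boundary of $R_0$. We now reach a point inside $R_0$ by using a shrinking margin, as finitely convergent methods for convex inequalities do [20]. Let

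$$h_i(x)=\max\{r_i^--\|x-s_i\|,\ \|x-s_i\|-r_i^+\},\qquad\delta=\max_{x\in S}\min_i\,(-h_i(x)).$$

Each $h_i$ is 1-Lipschitz and is negative exactly on $R_i$. Thus the problem is consistent if and only if $\delta>0$. Starting from $\phi_i(0)=0$, set

$$\begin{cases}
v_i(k)=\sum_ja_{ij}(k)\phi_j(k),\qquad w_i(k)=h_i(\Gamma(v_i(k)))+2^{1-v_i(k)},\\[2pt]
\phi_i(k+1)=v_i(k)+\big(w_i(k)/(H+2)\big)^2\quad\text{if }w_i(k)>2^{-v_i(k)},\\[2pt]
\phi_i(k+1)=v_i(k)\quad\text{otherwise}.
\end{cases}\tag{5}$$

We call a use of the middle line a *correction*.

*Theorem 4.3:* Let Assumptions 1 and 2 hold, and let the rings lie in $S=[0,1]^2$.

(i) If $R_0\ne\emptyset$, the network makes at most $16n(H+2)^2\delta^{-2}\log_2(4/\delta)$ corrections. The phases $\phi_i(k)$ are bounded, and the points $\Gamma(\phi_i(k))$ converge linearly to a common $\bar x$ with $h_j(\bar x)<-\delta/4$ for all $j$.

(ii) If $R_0=\emptyset$, then $8^{\phi_i(k)}/k\to\infty$ for all $i$.

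*Proof:* See Appendix C. ■

The sensors therefore need not know which case holds.

*Corollary 4.4:* In the setting of Theorem 4.3, run (5) together with (4), using $f_i=|\cdot|_{R_i}^2$, $0<\alpha\le\alpha_0$, $\varepsilon=\varepsilon_2$ and $\omega_\ell=\ell\varepsilon(\ell)$. Let sensor $i$ report $\Gamma(\phi_i(k))$ if $8^{\phi_i(k)}\le k$, and $x_i(k)$ otherwise. Then the reports converge to a common global minimizer of (2), which belongs to $R_0$ whenever $R_0\neq\emptyset$.

Suppose also that the positions $s_i$ are distinct, the pairs $(r_i^-,r_i^+)$ are independent across sensors, and each radius has a density. Then the convergence is linear with probability one.

*Proof:* See Appendix D. ■

Finally, let sensor $i$ hold a second cost $g_i$, and define

$$G=\frac1n\sum_ig_i,\qquad X^*=\arg\min\{G(x):x\in Z^*\}.$$

If $f_i=|\cdot|_{K_i}^2$ and the closed sets $K_i$ intersect, then $X^*$ consists of the global minimizers of $G$ on $\bigcap_iK_i$. We use a vanishing weight on $G$, as in convex bilevel optimization [21].

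Stage $N=1,2,\dots$ is a fresh run of (4) for $4^{mN}$ rounds, with local costs $(f_i+\beta g_i)/2$ and

$$\beta=2^{-N},\qquad\alpha=1/N,\qquad\varepsilon=\varepsilon_1,\qquad\omega_\ell\equiv\beta/N.$$

Majorants of these costs are obtained by combining those of $f_i$ and $g_i$ and adding $\frac{1-\beta}2\|y-z\|^2$. Let $x_i^N$ be the final estimate of stage $N$.

*Theorem 4.5:* Let Assumptions 1–3 hold. Suppose that $g_i\ge0$, that $g_i-\|\cdot\|^2$ is concave, and that $F+\beta G$ attains its minimum over $\mathbb R^m$ in $S$ for all $\beta\in[0,1]$. Then $|x_i^N|_{X^*}\to0$ for all $i$. If $G=0$, or if $F$ and $G$ are semialgebraic on $S$, then all $x_i^N$ converge to the same point of $X^*$.

*Proof:* See Appendix E. ■

*Remark 4.6:* The stages use no knowledge of $n,\eta,T$ or $B$. The first problem in (1) is the case $f_i=(|\cdot|_{X_i}^2+b_i|\cdot|_{Y_i}^2)/(1+b_0)$ and $g_i=0$. The second is the case $f_i=|\cdot|_{X_i}^2$ and $g_i=b_i|\cdot|_{Y_i}^2/b_0$, and it requires only $\bigcap_iX_i\ne\emptyset$. Thus the restarted algorithm attains the conclusions of both theorems of [1]. The disks may also be replaced by any nonempty closed semialgebraic subsets of $S$, convex or not.

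## V. Comparison and Discussion

In this section, we compare the guarantees with those of DAPA and show that the worst-case rate cannot be improved.

### A. Estimation Performance

The following two examples use coordinates before rescaling.

Place sensors at $(0,0)$, $(1,0)$ and $(0,1)$, and the source at $\rho=(D,D)$ with $D\ge3$. Take $r_i^\pm=\|\rho-s_i\|\pm w$ with $0<w<1$. Every inner disk contains the origin, so all solutions of (1) lie in $\bigcap_iY_i$ and hence in no ring. DAPA started at the origin stays there, with error $\sqrt2D$ for every $w$. The limit in Corollary 4.4 lies in $R_0$, which shrinks to $\rho$ as $w\to0$.

Next, place sensors at $(0,0)$ and $(4,0)$, with radii $(0.9,1)$ and $(0.9,3.5)$, and let $b_i=1$. The rings share the point $(0.95,0)$. The first problem in (1) has the unique solution $(5/3,0)\notin X_1$. By [1, Thm. 4.1], DAPA with step-sizes $1/(k+2)$ and $1/(k+1)$ converges to this point, so the conclusion of [1, Thm. 4.4] fails for those step-sizes. Hence the alternative property is a real restriction, contrary to [1, Remark 4.5].

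### B. Convergence Performance

The next bound adapts the classical resisting-oracle argument [22] to projections.

*Proposition 5.1:* Consider a deterministic algorithm, possibly centralized, that accesses two sets only through $k\ge1$ nearest-point queries to each and then reports a point $x$. There are finite sets $K_1,K_2\subset S$ for which $F=\frac12(|\cdot|_{K_1}^2+|\cdot|_{K_2}^2)$ satisfies $F(x)-F^*\ge c_mk^{-2/m}$, where $c_m>0$ depends only on $m$.

*Proof:* Divide $S$ into $N^m$ equal cubes. Let $K_1$ be their centers and $K_2$ their vertices, and break ties between nearest points lexicographically. The two sets are at distance $\sqrt m/(2N)$, so $F\ge m/(16N^2)$ everywhere.

Say that $y$ *exposes* a center $c$ if $\|y-c\|\le|y|_{K_2}$. A point of $S$ exposes at most $(\sqrt m+1)^m$ centers, since $|y|_{K_2}\le\sqrt m/(2N)$. If $y\notin S$ has projection $\bar y$ onto $S$, then

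$$|y|_{K_2}^2=\|y-\bar y\|^2+|\bar y|_{K_2}^2,\qquad\|y-c\|^2\ge\|y-\bar y\|^2+\|\bar y-c\|^2.$$

So $y$ exposes only centers exposed by $\bar y$.

Take the least $N$ with $N^m>(k+1)(\sqrt m+1)^m$. Some center is exposed neither by a query to $K_2$ nor by $x$. Adding it to $K_2$ changes no answer and leaves $F(x)$ unchanged, but makes $F^*=0$. ■

This bound concerns general closed sets, not rings. The constants in Theorem 4.1 grow exponentially with $m$ and deteriorate with slow mixing. The analysis assumes exact real arithmetic, and we make no claim about numerical performance.

## VI. Conclusion

In this paper, the ring intersection problem was solved globally over switching networks, with fixed-size messages and memory, for rings in a known square. With a sufficiently small constant step-size, convergence is linear for almost every measurement when the sensor positions are distinct. Restarts remove the need for network information and allow non-convex constraints, but we have not proved a linear rate for the restarted version. Obtaining such a rate, and treating noisy links, remain open.

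## Appendix A: Proof of Lemma 3.3

Take $\alpha\le\min\{1/B,1/2\}$. Then $\sigma(t)\le2/\alpha$ and $\psi(t)\le\alpha^2\sigma(t)\le2\alpha$.

We prove $d_i(k)\le M\psi_k$ by induction, with $M$ chosen below. Constants $C$ depend only on $m,n,\eta,T,B$, while constants $C_M\ge1$ may also depend on $M$. We decrease $\alpha$ finitely many times, depending on these quantities but not on $k$.

If $t,t'\ge0$ and $|t'-t|\le C_M\psi(t)$, then $\|\Gamma(t')-\Gamma(t)\|\le C_M\alpha\sqrt{\sigma(t)}$ by (3), and $|\varepsilon(t')-\varepsilon(t)|\le C_M\alpha\sigma(t)$. Lemma 3.2 then gives

$$|\sigma(t')-\sigma(t)|\le C_M\alpha\,\sigma(t).\tag{6}$$

Assume that $d_j(s)\le M\psi_s$ for all $j$ and all $s<k$. This is vacuous for $k=0$.

*Phases.* Double stochasticity gives $t_{s+1}-t_s=\frac1n\sum_jd_j(s)\le M\psi_s$. For small $\alpha$, (6) implies $\sigma_s\le\kappa\sigma_{s+1}$. This proves (iii) up to time $k$, and also $\psi_s\le\gamma^{-(k-s)/2}\psi_k$.

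Unrolling (4), we obtain

$$\theta_i(k)-t_k=\sum_{s<k}\sum_jE_{ij}(k,s+1)\,d_j(s).\tag{7}$$

By Lemma 2.1, $|\theta_i(k)-t_k|\le C_M\psi_k$, and likewise at earlier times. Summing the increments of $t_s$ gives $|\theta_j(s)-\theta_i(k)|\le C_M\gamma^{-(k-s)/2}\psi_k$. Hence

$$\|z_j(s)-z_i(k)\|\le C_M\alpha\,\kappa^{(k-s)/2}\sqrt{\sigma_k},\qquad s\le k.\tag{8}$$

Also $|\sigma(\theta_i(k))-\sigma_k|\le C_M\alpha\sigma_k$ by (6).

*Tracking.* Put $e_{j,s}=q_{j,s}-f_j$. Unrolling the last line of (4) gives the identity of functions

$$Q_{i,k}-F=\frac1n\sum_je_{j,k}+\sum_{s=1}^k\sum_jE_{ij}(k,s)(e_{j,s}-e_{j,s-1})+\sum_jE_{ij}(k,0)\,q_{j,0}.\tag{9}$$

Let $z=z_i(k)$, $b\in\{0,1\}$ and $\|y-z\|\le b\sqrt{\sigma_k}$. Take $\alpha$ so small that $C_M\alpha\le1$. Lemma 3.2 gives $\sqrt{F(y)-F^*}\le3\sqrt{\sigma_k}$. Together with (8), it also gives

$$0\le e_{j,s}(y)\le20n(b+C_M\alpha)\,\kappa^{k-s}\sigma_k.$$

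For the last term of (9), write $q_{j,0}=f_j+e_{j,0}$. We have $f_j(y)\le2B+2b\sigma_k$ and $1\le\alpha\sigma_0\le\alpha\kappa^k\sigma_k$. Since $\gamma\kappa<1$, Lemma 2.1 and (9) yield

$$|Q_{i,k}(y)-F(y)|\le C(b+C_M\alpha)\,\sigma_k.\tag{10}$$

*Closing the induction.* Taking $b=0$ gives

$$|u_i(k)-F^*-\sigma_k|\le C_M\alpha\,\sigma_k.\tag{11}$$

The same holds at earlier times. For small $\alpha$, it follows that $\mu_i(k)>F^*$, $u_i(k)-\mu_i(k)\le2\sigma_k$ and $\varepsilon(\theta_i(k))\le2\sigma_k$.

Now take $b=1$, and move from $z$ a distance $\sqrt{\sigma_k}$ in the direction of $\nabla Q_{i,k}(z)$, if this gradient is nonzero. At the resulting point $y$,

$$\|\nabla Q_{i,k}(z)\|\sqrt{\sigma_k}\le Q_{i,k}(y)-Q_{i,k}(z)\le F(y)-F(z)+C\sigma_k\le(9+C)\sigma_k.$$

Thus $\|\nabla Q_{i,k}(z)\|^2\le C_1\sigma_k$, where $C_1$ does not depend on $M$. The choice $M=(4+C_1)^{m/2}$ completes the induction.

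Finally, $|\theta_j(k+1)-t_k|\le C_M\psi_k$ by (4), which proves (i) for small $\alpha$. By (6) and (11), every number in (ii) equals $(1+O(\alpha))\sigma_k$, uniformly in $k$. This proves (ii). ■

## Appendix B: Proof of Theorem 4.1

Fix $i$, and let $s_\ell$ be the first round with $\theta_i(s_\ell)\ge\ell+t^*$. Since $\sigma(\ell+t^*)=\varepsilon(\ell+t^*)$ and $t^*\le\frac12$, Lemma 3.4 gives $\theta_i(s_\ell)=\ell+\tau_\ell$ with $\tau_\ell<1$ and $\tau_\ell\to t^*$. It also gives

$$u_i(s_\ell)-F^*\le2\varepsilon(\ell+t^*),\qquad U_i(s_\ell)-F^*\le2\varepsilon(\ell)+\omega_\ell\tau_\ell.\tag{12}$$

By Lemma 3.3(ii), every round satisfies $\sigma(\theta_i(s))\le2(U_i(s)-F^*)$. If $t_k\ge L+1$, then $\theta_i(k)>L+\frac12$, so $s_L\le k$. Therefore

$$F(x_i(k))-F^*\le2\Big(\min_{s\le k}U_i(s)-F^*\Big)\le4\varepsilon(L)+2\omega_L\qquad\text{if }t_k\ge L+1.\tag{13}$$

From (3) we also have

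$$\int_0^{L}\sigma(t)^{-m/2}dt\le\sum_{\ell=1}^LI(\varepsilon(\ell)).\tag{14}$$

*Part (i).* Let $s\le k$ be the selected round, and write $\theta_i(s)=\ell+\tau$ as in the score. By (13), $\sigma(\ell+\tau)\to0$ as $k\to\infty$. Hence $\ell\to\infty$ and $F(\Gamma(\tau))\to F^*$. The definition of $t^*$ gives $\liminf\tau\ge t^*$.

Whenever $\tau\ge t^*$, we have $s_\ell\le s\le k$. So $\omega_\ell\tau\le U_i(s)-F^*\le U_i(s_\ell)-F^*$, and (12) gives $\tau\le\tau_\ell+2\varepsilon(\ell)/\omega_\ell$. Thus $\tau\to t^*$ and $x_i(k)=\Gamma(\tau)\to x^*$.

*Part (ii).* Write $\theta=\theta_i(k)$. We show that the bracket in (4) is at least $\sigma(\theta)/8$. It is always at least $\varepsilon(\theta)$.

If $\theta<t^*$, then $B\le1/\alpha\le2\varepsilon(\theta)$, so $\sigma(\theta)\le3\varepsilon(\theta)$. Otherwise, (12) with $\ell=\lfloor\theta-t^*\rfloor$ gives $\mu_i(k)-F^*\le4\varepsilon(\theta)$. The bracket is then at least

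$$\max\{\varepsilon(\theta),\ \sigma(\theta)/2-3\varepsilon(\theta)\}\ge\sigma(\theta)/8.$$

By Lemma 3.3(ii), $d_i(k)\ge(\alpha/4)^m\sigma(t)^{m/2}$ for all $i$ and $t\in J_k$. Consequently $\int_{t_k}^{t_{k+1}}\sigma^{-m/2}\ge(\alpha/4)^m$. Summing and using (14), we find that $k\ge K_L$ implies $t_k\ge L+1$. Now apply (13).

Since $I(\xi)\le\xi^{-m/2}$,

$$K_L\le2\big(32\,\alpha^{-2}/\varepsilon(L)\big)^{m/2}.\tag{15}$$

Put $\xi=32\alpha^{-2}(2/k)^{2/m}$. If $\xi>1/\alpha$, the error is at most $B<\xi$. Otherwise, take the largest $L$ with $\varepsilon(L)\ge\xi$. Then $k\ge K_L$, and for zero weights the error is at most $8\xi$.

*Part (iii).* Here constants may depend on the problem and on $\alpha$. Nondegeneracy gives $\|\nabla F\|^2\ge c(F-F^*)$ near $Z^*$. By compactness, it also gives $F(x)-F^*\ge c|x|_{Z^*}^2$ on $S$. Integration in polar coordinates then shows that $I(\xi)\le C\log(2+1/\xi)$.

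We claim that, for some integer $W\ge1$,

$$t_{k+1}-t_{k-W}\ge\sigma_k^{m/2}/W\qquad\text{for all }k\ge W.\tag{16}$$

Suppose not. For each $W$, choose a violating $k\ge W$, and let $W\to\infty$. For every fixed $p\ge0$ and every $j$, we get $d_j(k-p)=o(\sigma_k^{m/2})$. Lemma 3.3 gives the uniform bound $d_j(k-p)\le C\gamma^{-p/2}\sigma_k^{m/2}$. Dominated convergence in (7), followed by (3), shows that

$$\|z_j(k-p)-z\|=o(\sqrt{\sigma_k})\quad\text{for fixed }p,\qquad z:=z_i(k).\tag{17}$$

Since $d_i(k)=o(\sigma_k^{m/2})$, each of the nonnegative terms $u_i(k)-\mu_i(k)$, $\|\nabla Q_{i,k}(z)\|^2$ and $\varepsilon(\theta_i(k))$ is $o(\sigma_k)$. But $\mu_i(k)\to F^*$ by (12), and $u_i(k)-F^*\ge\sigma_k/2$. Hence $\sigma_k\to0$, so $z$ approaches $Z^*$. Eventually

$$F(z)-F^*=\sigma(\theta_i(k))-\varepsilon(\theta_i(k))\ge\sigma_k/3,$$

and therefore $\|\nabla F(z)\|^2\ge c\sigma_k/3$.

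For such $z$, we have $\|\nabla e_{j,s}(z)\|\le C\|z_j(s)-z\|$ for all $s\le k$. Indeed, if $z_j(s)$ is within a fixed small distance of $z$, this follows from the Lipschitz gradient of $f_j$ and

$$\nabla q_{j,s}(z)=\nabla f_j(z_j(s))+2(z-z_j(s)).$$

Otherwise it follows because the gradients of all majorants are uniformly bounded on $S$. Differentiating (9) now gives

$$\|\nabla Q_{i,k}(z)-\nabla F(z)\|\le C\sum_{p=0}^k\gamma^p\max_j\|z_j(k-p)-z\|+C\gamma^k.$$

The sum is $o(\sqrt{\sigma_k})$ by (8), (17) and dominated convergence. Also $\gamma^k\le C(\gamma\sqrt\kappa)^k\sqrt{\sigma_k}=o(\sqrt{\sigma_k})$. Thus $\|\nabla F(z)\|^2=o(\sigma_k)$, a contradiction. This proves (16).

On $[t_{k-W},t_{k+1}]$, Lemma 3.3 gives $\sigma(t)\le2\kappa^W\sigma_k$. By (16), each block of $W+1$ rounds therefore adds at least a fixed amount to $\int\sigma^{-m/2}$. Since $I(\varepsilon_2(\ell))\le C2^\ell$, (14) gives $k\le C2^{t_k}$.

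With $L=\lfloor t_k\rfloor-1$, the bound $(4+2L)\varepsilon_2(L)$ in (13) is thus at most $C2^{-ck}$ for large $k$. Part (i) and quadratic growth at $x^*$ finish the proof. ■

## Appendix C: Proof of Theorem 4.3

*Part (i).* Note that $0<\delta<1$. By periodicity, choose $t^\circ\in[\log_2(2/\delta),\log_2(4/\delta))$ such that $h_i(\Gamma(t^\circ))\le-\delta$ for all $i$. Then $h_i(\Gamma(t^\circ))+2^{1-t^\circ}\le0$. For $0\le v\le t^\circ$,

$$h_i(\Gamma(v))+2^{1-v}\le H\sqrt{t^\circ-v}+2\min\{1,t^\circ-v\}\le(H+2)\sqrt{t^\circ-v}.$$

So neither averaging nor a correction can take a phase beyond $t^\circ$.

Averaging preserves $\sum_i\phi_i$, which is at most $nt^\circ$. Each correction increases this sum by more than $4^{-t^\circ}/(H+2)^2$. This gives the stated count.

After the last correction, Lemma 2.1 shows that the phases converge linearly to a common $\bar t\le t^\circ$. By (3), their images converge linearly to $\bar x=\Gamma(\bar t)$. The condition for making no correction passes to the limit and gives $h_j(\bar x)\le-2^{-\bar t}<-\delta/4$.

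*Part (ii).* Let $\hat\phi_k$ be the average phase, which is nondecreasing. Corrections are uniformly bounded in size. By the analogue of (7), all $\phi_i(k)$ and $v_i(k)$ are within $C\gamma^W$ of $\hat\phi_k$ if the preceding $W\ge0$ rounds contain no correction.

Since $R_0=\emptyset$, some $i$ has $h_i(\Gamma(\hat\phi_k))\ge0$. For this sensor, $h_i(\Gamma(v_i(k)))\ge-C\gamma^{W/2}$, whereas $2^{-v_i(k)}\ge c2^{-\hat\phi_k}$. A correction must therefore occur once $W\ge C(1+\hat\phi_k)$.

Up to time $k$, correction-free intervals thus have length at most $C(1+\hat\phi_k)$, and each correction adds at least $c4^{-\hat\phi_k}$ to the average. Hence $k\le C(1+\hat\phi_k)^24^{\hat\phi_k}$. Since $|\phi_i(k)-\hat\phi_k|\le C$, the conclusion follows. ■

## Appendix D: Proof of Corollary 4.4

By Theorem 4.3, all sensors eventually report from (5) if $R_0\ne\emptyset$, and from (4) otherwise. By Theorems 4.1 and 4.3, it remains to show that, almost surely, an inconsistent problem is nondegenerate.

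Almost surely, no two boundary circles of different sensors are tangent, and no three are concurrent. At a common point of the closed rings, at most two constraints are then active, with linearly independent normals. A small displacement enters $R_0$. Thus, almost surely, inconsistency implies $F^*>0$.

Fix $\mathcal I\subseteq\mathcal V$ with $|\mathcal I|\ge2$, and choose $r_i\in\{r_i^-,r_i^+\}$ for each $i\in\mathcal I$. There are finitely many such choices, and each vector $r=(r_i)$ has a density. Away from the points $s_i$, $i\in\mathcal I$, define

$$\Psi(x)=\sum_{i\in\mathcal I}(\|x-s_i\|-r_i)^2.$$

We show that, for almost every $r$, all critical points of $\Psi$ have nonsingular Hessian.

We have $\partial\nabla\Psi/\partial r_i=-2(x-s_i)/\|x-s_i\|$. On the open set where these vectors span the plane, zero is a regular value of $(x,r)\mapsto\nabla\Psi$. By the transversality theorem [23, Ch. 2], it is then a regular value of $x\mapsto\nabla\Psi$ on that set for almost every $r$.

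At the remaining points, $x$ and all $s_i$, $i\in\mathcal I$, lie on one line. Use a scalar coordinate on this line, and fix the signs $\chi_i$ of $x-s_i$. Put $\zeta_i=x-s_i-\chi_ir_i$. Criticality means $\sum_i\zeta_i=0$, and the Hessian eigenvalues are

$$2|\mathcal I|\qquad\text{and}\qquad2\sum_{i\in\mathcal I}\frac{\zeta_i}{x-s_i}.$$

The numbers $1/(x-s_i)$ are distinct. So, for each $x$, the second eigenvalue vanishes only on a proper subspace of $\{\sum_i\zeta_i=0\}$. The map $(x,\zeta)\mapsto r$ is an affine bijection from $\mathbb R\times\{\sum_i\zeta_i=0\}$ onto $\mathbb R^{\mathcal I}$. By Fubini's theorem, the exceptional $r$ form a null set.

Nonsingular critical points are isolated, hence countable. By independence, almost surely none lies on a circle of a sensor outside $\mathcal I$.

Now let $x\in Z^*$ with $F^*>0$, and put $\mathcal I=\{i:f_i(x)>0\}$. For any nearest points $p_i$ of the closed rings to $x$, the averaged majorant is at least $F^*$ and equals $F^*$ at $x$. Hence $x=\frac1n\sum_ip_i$. This forces each $p_i$ to be unique, so $x\ne s_i$. It also forces $|\mathcal I|\ge2$ and makes $x$ a critical point of the corresponding $\Psi$.

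Almost surely, therefore, $x\in R_j$ for all $j\notin\mathcal I$. Near $x$, every $f_i$ is then smooth and $nF=\Psi$. The Hessian at $x$ is positive semidefinite and nonsingular, so it is positive definite. All minimizers are thus isolated, and the compact set $Z^*$ is finite. ■

## Appendix E: Proof of Theorem 4.5

Let $t^\circ\in[0,\frac12]$ be the least parameter with $x^\circ=\Gamma(t^\circ)\in X^*$. Put $F_\beta=(F+\beta G)/2$, with minimum $F_\beta^*$, and $\Delta(\beta)=F_\beta(x^\circ)-F_\beta^*$.

Suppose $y_\beta\in S$ satisfies $F_\beta(y_\beta)\le F_\beta(x^\circ)+o(\beta)$ as $\beta\to0$. Then $F(y_\beta)\to F^*$ and $G(y_\beta)\le G(x^\circ)+o(1)$. So all cluster points of $y_\beta$ lie in $X^*$. Applying this to exact minimizers of $F_\beta$ gives

$$0\le2\Delta(\beta)\le\beta\big(G(x^\circ)-G(y_\beta)\big)=o(\beta).$$

The stage costs satisfy Assumption 3 with a common bound $B$. Hence $1/N\le\alpha_0$ for large $N$. Let $L$ be the least integer with $\varepsilon(L)\le4^{-N}$. By (15), $K_L\le2(8N)^m2^{mN}$, which is less than $4^{mN}$ for large $N$. As shown in Appendix B, every phase then passes $L+t^\circ$ during the stage.

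Apply Lemma 3.4 at $L+t^\circ$, and write $x_i^N=\Gamma(\tau)$, where $\tau$ is the fractional part of the selected phase. Comparing scores and using Lemma 3.3(ii), we obtain

$$\tfrac12\big(F_\beta(x_i^N)-F_\beta^*\big)+\frac\beta N\tau\le2\Delta(\beta)+2\cdot4^{-N}+\frac\beta N\Big(t^\circ+\frac CN\Big).\tag{18}$$

The right side is $o(\beta)$. So all cluster points of $x_i^N$ lie in $X^*$, and $\liminf\tau\ge t^\circ$.

If $G=0$, then $\Delta=0$. If $F$ and $G$ are semialgebraic on $S$, then $\Delta(\beta)/\beta$ is a semialgebraic function tending to zero as $\beta\downarrow0$. Every such function is $O(\beta^a)$ for some $a>0$ [24, Ch. 2]. In either case $N\Delta(\beta)/\beta\to0$. Dividing (18) by $\beta/N$ gives $\limsup\tau\le t^\circ$. Therefore $x_i^N\to x^\circ$ for all $i$. ■
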